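\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\H}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\Ft}{\mathbb F_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\mathop{\rm sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Computational Limits of Learning under\\ Nonstationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational cost of learning from a distribution that changes over time. A learner predicts the labels of a stream of examples whose distribution moves by at most $\Delta$ per step, and at every step some classifier in a class of VC dimension $d$ is perfect. The optimal mistake rate is of order $\sqrt{d\Delta}$. Since 1994, the best general rate known in polynomial time has been about $d\sqrt{\Delta}$, even for halfspaces. We show that a gap is unavoidable. Our main result is a reduction that disguises arbitrary label noise as slow, noise-free drift. It implies that efficient near-optimal tracking of halfspaces is equivalent to efficient agnostic learning of halfspaces from nearly linear samples. Under worst-case lattice assumptions, every efficient method loses a factor $\exp(\log^{1-c}d)$, and under the planted sparse vector conjecture it loses a power of $d$. For parities, assuming hardness of learning parities with low noise, we determine the optimal polynomial-time rate: it is $d\sqrt{\Delta}$, up to logarithmic factors.
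\end{abstract}

\section{Introduction}

We consider prediction on a stream. At time $t$ a learner has seen $(X_1,Y_1),\ldots,(X_{t-1},Y_{t-1})$ and $X_t$, and must predict $Y_t$. The distribution of $(X_t,Y_t)$ drifts by at most $\Delta$ per step, and we count mistakes. The literature on this problem has a statistical thread and a computational one, which we review in turn.

The statistical thread begins with \cite{Bar92,HL94}. Suppose the data are independent and the class has VC dimension $d$. The optimal mistake rate is of order $\sqrt{d\Delta}$ if every distribution in the sequence is realizable by the class, and the optimal excess rate is of order $(d\Delta)^{1/3}$ in general \cite{BL97,Long99}. Later work allows finer measures of drift \cite{MM12}, unknown drift \cite{HKY15,MU23}, and, in the paper of Hanneke and Yang \cite{HY19}, general losses and $\beta$-mixing processes. The basic method in these works is empirical risk minimization on a window of recent data. Even if each distribution is realizable, the window need not be, so this step can be intractable for classes that are easy to learn from i.i.d.\ data.

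The computational thread asks whether this step can be avoided. Helmbold and Long \cite{HL94} showed that approximate minimization of disagreements is enough. Building on \cite{KL93}, they obtained the rate $\tilde O(d\sqrt\Delta)$ in polynomial time for every efficiently and properly learnable class. Thus a drift of order $1/d$ is tolerable statistically, but only about $1/d^2$ is known to be tolerable efficiently. For homogeneous halfspaces under the uniform distribution on the sphere, efficient methods were studied in \cite{CMEV10}, and Hanneke, Kanade and Yang \cite{HKY15} reached the optimal rate up to logarithms. For halfspaces under general distributions the gap has remained.

Two kinds of hardness results are nearby. Agnostic learning of halfspaces is hard at small noise rates under standard assumptions \cite{Dan16,DKMR22,Tie23}. For drifting halfspaces with noisy labels, \cite{MCDD26} gives evidence of a computational gap in the low-degree model. In both cases the labels are noisy. In our problem there is no noise at any time, and if the distribution were frozen, linear programming would learn it. We know of no earlier computational lower bound for tracking halfspaces in this setting. (For gaps between efficient and inefficient sample sizes with i.i.d.\ data, see \cite{DGR99}.)

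The present work proves a converse to the reduction of Helmbold and Long. Noisy examples can be made separable by giving them coordinates of their own, as in \cite{FS99}, and drift allows these coordinates to be reused. The difficulty is that a reduction does not know which examples are noisy, and treating all of them in this way would cause far too much drift. We build a random drifting process that gives such coordinates to the noisy examples and to a few decoys. Its sample path, however, has almost the same law whichever examples are the noisy ones. The tool for this is moment matching, which we borrow from lower bounds for functional estimation \cite{CL11,VV11,WY16}.

\subsection{Definitions and Summary of Main Results}

Let $\H$ be a class of binary classifiers, and write $\|P-Q\|$ for total variation distance. A sequence $P_1,\ldots,P_T$ of distributions on labeled examples is \emph{$\Delta$-admissible} if $\|P_t-P_{t-1}\|\le\Delta$ for all $t\geq2$, and for each $t$ some member of $\H$ has error zero under $P_t$. An \emph{$(\eps,\Delta,T)$-tracker} is an algorithm that makes at most $\eps T$ mistakes in expectation on independent examples $(X_t,Y_t)\sim P_t$, for every $\Delta$-admissible sequence. It may be randomized, it knows all parameters, and it need not predict with members of $\H$. Product processes have vanishing mixing coefficients, so our lower bounds apply under every mixing rate considered in \cite{HY19}.

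An \emph{$(\eps,\eta,m)$-learner} receives $m$ i.i.d.\ examples from any distribution under which some member of $\H$ has error at most $\eta$. It outputs an efficiently evaluable classifier with expected error at most $\eps$. A halfspace is a classifier $x\mapsto\sign(w\cdot x+w_0)$. Our main result is the following unconditional reduction.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $n,g,T,1/p$ be positive integers with $2\le n\le g$, and put $\rho=n/g$ and $S=\max\{g,T\}$. Suppose
\[
n^{-1/2}\le p\le (C\log S)^{-10},\qquad
d\ge \frac{Cn\log S}{p},\qquad
\Delta\ge\frac{Cp^2\rho^2\log^{10}S}{n}.
\]
Then every $(\eps,\Delta,T)$-tracker for halfspaces in $\reals^d$ yields a $(3\eps/\rho+C/S,\,p^4,\,T)$-learner for halfspaces in $\reals^n$. The learner runs the tracker once, with overhead polynomial in $S$ and $d$.
\end{theorem}

The main case is $\rho=1$. There $d\Delta$ can be of order $p\log^{11}S$, so for small $p$ the tracking problem is statistically easy.

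In asymptotic statements, $\eps,\Delta,T$ are efficiently computable functions of $d$, with $T$ and $1/\Delta$ bounded by polynomials. An \emph{efficient} tracker or learner is a polynomial-time algorithm that meets its guarantee in all sufficiently large dimensions.

\begin{theorem}\label{thm:equiv}
For halfspaces, the following are equivalent.
\begin{enumerate}
\item[(i)] For all constants $\eps,c>0$ there is an efficient $(\eps,d^{-1-c},\lceil d^{1+c}\rceil)$-tracker in $\reals^d$.
\item[(ii)] For all constants $\eps,c>0$ there is an efficient $(\eps,n^{-c},\lfloor n^{1+c}\rfloor)$-learner in $\reals^n$.
\end{enumerate}
\end{theorem}

Lower bounds need a complexity assumption, since empirical risk minimization is efficient if $\mathrm P=\mathrm{NP}$. For halfspaces we use either of two assumptions from the literature.

\begin{itemize}
\item[(L)] For every $c\in(0,1)$ there is no efficient $(1/4,\exp(-\log^{1-c}n),\mathrm{poly}(n))$-learner for halfspaces in $\reals^n$.
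\item[(V)] Let $\zeta>0$ and $\tau\ge1$ satisfy $\zeta+\tau/2<1$. No polynomial-time test distinguishes, with error probability $o(1)$, the following two ways of generating $\lceil n^\tau\rceil$ vectors in $\reals^n$. In the first they are i.i.d.\ $N(0,I)$. In the second, for a hidden uniform unit vector $w$, they are i.i.d.\ copies of $N(0,I-ww^\top)+\xi w$, where $\xi$ is independent, $N(0,n^\zeta)$ with probability $n^{-\zeta}$, and $0$ otherwise.
\end{itemize}

Tiegel \cite{Tie23} proves (L) assuming that no $2^{o(n)}$-time quantum algorithm approximates the worst-case lattice problems GapSVP and SIVP within polynomial factors; see also \cite{DKMR22}. (Our formulation with expected error follows by repetition and validation.) Assumption (V) is the planted sparse vector conjecture. Its threshold is that of the best known algorithms, and is supported by low-degree lower bounds \cite{MW21}.

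\begin{theorem}\label{thm:hard}
The following hold for halfspaces in $\reals^d$.
\begin{enumerate}
\item[(a)] Under (L), for any $c\in(0,1)$ and any $\Delta$ and $T$, there is no efficient $(\eps,\Delta,T)$-tracker with
\[
\eps\le \tfrac1{30}\min\left\{1,\ \exp(\log^{1-c}d)\sqrt{d\Delta}\right\}.
\]
\item[(b)] Under (V), for any $c\in(0,1/11)$, there is no efficient $(1/15,d^{-1-c},\lceil d^{1+c}\rceil)$-tracker.
\end{enumerate}
\end{theorem}

In particular, efficient methods have a constant mistake rate on problems whose optimal rate tends to zero. They cannot attain even the agnostic bound $(d\Delta)^{1/3}T$ of \cite[Theorem 3]{HY19} on noise-free streams. We prove these three theorems in Section~\ref{sec:main}. In Section~\ref{sec:parity} we turn to parities, where we obtain matching upper and lower bounds.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We use two lemmas. The first says that a point mass near zero can be spread out without changing any low-order moment, provided a very small amount of other mass is present. It follows from Markov's inequality for polynomials, and is proved in Appendix~\ref{app:moments}.

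\begin{lemma}\label{lem:moments}
Let $M$ be a positive integer, $R=4M^2$, and let $U$ be uniform on $\Gamma=\{1/R,2/R,\ldots,1\}$. Let $0<a\le b\le1$, and suppose $\kappa=abR^3\le1$. There is a probability measure $U'$ on $\Gamma$ such that
\[
\nu_{a,b}=(1-\kappa)\delta_a+\kappa U
\qquad\text{and}\qquad
\nu'_{a,b}=(1-\kappa)\Big(\big(1-\tfrac ab\big)\delta_0+\tfrac ab\,\delta_b\Big)+\kappa U'
\]
have the same moments of orders $0,\ldots,M$.
\end{lemma}

The second lemma concerns a sampling scheme that we use throughout the paper. Fix $n\le g$ and $T$, and put
\[
\rho=n/g,\qquad S=\max\{g,T\},\qquad L=\lceil4\log_2S\rceil .
\]
A \emph{cell} is a pair $(\ell,j)$, consisting of a \emph{group} $\ell\in[n]$ and an \emph{epoch} $j\in\{-1,\ldots,\lfloor T/g\rfloor+2\}$. There are at most $5S$ cells. The \emph{schedule} treats the rounds independently. Write $t/g=j+\alpha$, with $j$ an integer and $0\le\alpha<1$. With probability $1-\rho$, round $t$ is unassigned. Otherwise a uniform $\ell$ is drawn, and the round is assigned to $(\ell,j)$ with probability $1-\alpha$ and to $(\ell,j+1)$ with probability $\alpha$.

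The \emph{load} of a cell is the number of rounds assigned to it. It is a sum of independent indicators with total mean at most $1$, so it exceeds $L$ with probability at most $1/L!\le S^{-4}$. Hence all loads are at most $L$ with probability $1-O(S^{-3})$.

An unassigned round displays a fixed \emph{idle} example $*$. A round assigned to $(\ell,j)$ displays an independent draw from a distribution $\mu_{\ell,j}$. Given these distributions, the examples are independent, with laws
\begin{equation}\label{eqn:Pt}
P_t=(1-\rho)\delta_*+\rho\big((1-\alpha)\mu_j+\alpha\mu_{j+1}\big),
\qquad \mu_j=\frac1n\sum_{\ell=1}^n\mu_{\ell,j}.
\end{equation}

\begin{lemma}\label{lem:schedule}
Suppose the cells have independent random states, each of which is \emph{quiet} with probability at least $1-\gamma$, where $\gamma n\ge L$. Suppose $\mu_{\ell,j}$ equals a fixed distribution $\mu_\ell^\circ$ whenever $(\ell,j-1)$, $(\ell,j)$ and $(\ell,j+1)$ are all quiet. Then, with probability $1-O(S^{-3})$, every $t$ satisfies $\|P_t-P_{t-1}\|\le24\gamma\rho^2/n$.
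\end{lemma}

\begin{proof}
By the Chernoff bound, an epoch has more than $6\gamma n$ non-quiet cells with probability at most $2^{-6\gamma n}\le2^{-6L}$. Suppose this happens in no epoch. We have $\mu_{\ell,j}=\mu_{\ell,j+1}$ unless one of the four cells $(\ell,j-1),\ldots,(\ell,j+2)$ is not quiet. Thus $\|\mu_j-\mu_{j+1}\|\le24\gamma$. The times $t-1$ and $t$ lie in a common interval $[jg,(j+1)g]$, so \eqref{eqn:Pt} gives $\|P_t-P_{t-1}\|=(\rho/g)\|\mu_j-\mu_{j+1}\|$. Finally, $\rho/g=\rho^2/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:moments} with $M=4L$, so that $R=64L^2$. Set
\[
N=S^5,\qquad a=L/N,\qquad b=p^2,\qquad k=4L/p .
\]
For large $C$, the hypotheses imply that $S$ is large, $pR^5\le1$, and $a<b<2p<1/R$.

Let $D$ be the distribution to be learned, and let $h^*=\sign(w\cdot x+w_0)$ have error at most $p^4$ under $D$. Draw a list $(x_e,y_e)$, $e\in[N]$, i.i.d.\ from $D$. Call an index $e$ \emph{noisy} if $h^*(x_e)\ne y_e$, and \emph{clean} otherwise. Since $p^4N\ge S^3$, there are at most $2p^4N$ noisy indices except with probability $e^{-S^3/3}$. In Steps 1--3 we fix such a list.

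\medskip\noindent\emph{Step 1: a random drifting process.}
We use $n$ coordinates for $x$, one idle coordinate, and, for each group, three \emph{banks} of $k$ binary coordinates, numbered modulo $3$. This makes $n+1+3kn\le d$ coordinates, and any others are set to zero. The idle example has label $+1$, idle coordinate $1$, and all other coordinates $0$.

The cells receive independent states, each drawn in two stages. First, every index $e$ receives an independent \emph{weight} $\lambda_e$. Its law is $\nu_{a,b}$ if $e$ is clean and $\nu'_{a,b}$ if $e$ is noisy. Let $A=\{e:\lambda_e\ge b\}$ be the set of \emph{heavy} indices. Outside $A$, clean indices have weight $a$ and noisy ones have weight $0$. We have
\begin{equation}\label{eqn:heavy}
\E|A|\le NabR^3+2p^4N\,\frac ab=Lp^2(R^3+2)\le1 .
\end{equation}
Define
\[
\pi_\lambda(e)=\frac{\lambda_e}{2L},\qquad \pi_\lambda(*)=1-\sum_{e}\pi_\lambda(e).
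\]
Since $\sum_e\pi_\lambda(e)\le\frac12+\frac{|A|}{2L}$, this is a probability distribution when $|A|\le L$. If $|A|>L$ we say the cell \emph{overflows}. By \eqref{eqn:heavy}, this has probability at most $1/L!$.

The second stage draws \emph{biases} $q_i\in[0,1]$ and \emph{stored bits} $u_{e,i}\in\{0,1\}$, for $i\in[k]$ and $e\in A$. Let $F$ be the probability measure on $\{p\}\cup\Gamma$ defined by
\[
q\,F(dq)=z\,\nu_{p,2p}(dq),
\]
where $z$ is a normalizing constant. The measure $\nu_{p,2p}$ lives on $[p,1]$ and puts mass $1-2p^2R^3\ge1/2$ at $p$. Hence $p\le z\le2p$, and
\begin{equation}\label{eqn:F}
F(q\ne p)\le z\cdot2p^2R^3\cdot R\le4p^3R^4 .
\end{equation}
Suppose $s=|A|\le L$. Independently for each $i$, draw $(q_i,(u_{e,i})_{e\in A})$ from the measure on $[0,1]\times\{0,1\}^A$ given by
\[
J(dq,u)=
\begin{cases}
q^{|u|}(1-q)^{s-|u|}F(dq), & |u|\ne1,\\
z\,(1-q)^{s-1}\nu'_{p,2p}(dq), & |u|=1,
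\end{cases}
\]
where $|u|$ is the number of ones in $u$. By Lemma~\ref{lem:moments}, for every $u$ and every polynomial $f$ of degree at most $3L$,
\begin{equation}\label{eqn:J}
\int f(q)\,J(dq,u)=\int f(q)\,q^{|u|}(1-q)^{s-|u|}F(dq).
\end{equation}
Taking $f=1$ shows that $J$ is a probability measure. In an overflowing cell, set all $q_i=p$.

We now define $\mu_{\ell,j}$. If $(\ell,j)$ overflows, it is $\delta_*$. Otherwise draw $e$ from that cell's $\pi_\lambda$. If $e=*$, display the idle example. If not, display $x_e$ with label $y_e$, and fill the banks of group $\ell$ as follows, leaving all remaining coordinates zero. For $j'\in\{j-1,j,j+1\}$, bit $i$ of bank $j'\bmod3$ is a fresh Bernoulli variable with the bias $q_i$ of cell $(\ell,j')$. There is one exception: if $e$ is heavy in $(\ell,j)$, then bank $j\bmod3$ holds its stored bits $(u_{e,i})_{i\le k}$.

\medskip\noindent\emph{Step 2: the process is admissible.}
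Call a cell quiet if $A=\emptyset$ and all its biases equal $p$. When $A=\emptyset$, the biases have law $F$. By \eqref{eqn:heavy} and \eqref{eqn:F}, a cell fails to be quiet with probability at most
\[
Lp^2(R^3+2)+4kp^3R^4\le p^2R^5=:\gamma .
\]
If $(\ell,j-1)$, $(\ell,j)$ and $(\ell,j+1)$ are quiet, then $\mu_{\ell,j}$ selects each clean index with probability $1/(2N)$ and fills all three banks with Bernoulli$(p)$ bits, and is idle otherwise. This distribution does not depend on $j$. Since $\gamma n\ge R^5\ge L$, Lemma~\ref{lem:schedule} bounds the drift by $24p^2R^5\rho^2/n\le\Delta$, with probability $1-O(S^{-3})$.

Next we check realizability. In a cell $(\ell,j)$ that does not overflow, call coordinate $i$ of bank $j\bmod 3$ \emph{private} to $e\in A$ if $q_i=0$, $u_{e,i}=1$, and $u_{e',i}=0$ for all other $e'\in A$. Given $A$, this has probability $z\,\nu'_{p,2p}(\{0\})\ge p/4$, independently over $i$. So $e$ has no private coordinate with probability at most $(1-p/4)^k\le\exp(-L)$. Therefore, with probability $1-O(S^{-3})$, no cell overflows and every heavy index of every cell has a private coordinate.

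Assume this, and fix $j$. For each heavy index $e$ of each cell in epochs $j$ and $j+1$, choose one private coordinate and give it coefficient $Ky_e$. The chosen coordinates are distinct. Give the idle coordinate coefficient $K$, the other bits coefficient $0$, and use $w\cdot x+w_0$ on the first $n$ coordinates. Under both $\mu_j$ and $\mu_{j+1}$, banks $j$ and $j+1$ (modulo $3$) are governed by the cells of epochs $j$ and $j+1$ respectively. So a chosen coordinate equals $1$ exactly when its owner is drawn from its own cell. Examples with heavy indices are thus classified correctly for large $K$, as is the idle example. Every other example in the support has a clean index and is classified by $h^*$. By \eqref{eqn:Pt}, this halfspace is perfect for $P_t$ whenever $jg\le t\le(j+1)g$.

The sequence is therefore $\Delta$-admissible with probability $1-O(S^{-3})$. On the resulting stream, the tracker makes at most $(\eps+O(S^{-3}))T$ mistakes in expectation.

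\medskip\noindent\emph{Step 3: the stream can be generated without knowing the noisy indices.}
The \emph{transcript} of a stream consists of the schedule, the index (or $*$) displayed in each round, and the displayed bank bits. Together with the list, it determines the stream. Consider the following simulator.
\begin{enumerate}
\item Draw the schedule. In every cell, draw all $N$ weights from $\nu_{a,b}$. Draw the indices from $\pi_\lambda$ as before, using $*$ in overflowing cells.
\item Draw all biases of all cells i.i.d.\ from $F$. Fill the banks with independent Bernoulli bits, using the same cells' biases as before. If an index is repeated within a cell $(\ell,j)$, reuse the contents of bank $j\bmod3$ from its first appearance there.
\end{enumerate}
The simulator does not look at the list. It uses only explicit distributions and takes time polynomial in $S$. We claim that its transcript is within total variation $O(S^{-3})$ of the true one. The schedules have the same law, so we fix one with all loads at most $L$.

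First consider the indices in a cell of load $m\le L$. Each entry of the signed measure $\pi_\lambda^{\otimes m}$ is a polynomial of degree at most $L$ in the independent weights. By Lemma~\ref{lem:moments}, $\E[\pi_\lambda^{\otimes m}]$ is the same in the true process and in the simulator. In either one, the actual law of the indices differs from $\E[\pi_\lambda^{\otimes m}]$ only through overflow. When $|A|>L$ we have $\|\pi_\lambda\|_1\le|A|/L$, and so
\[
\|\pi_\lambda^{\otimes m}\|_1\le(|A|/L)^L\le\binom{|A|}{L}.
\]
The $\ell_1$ distance between the actual law and $\E[\pi_\lambda^{\otimes m}]$ is thus at most
\[
2\,\E\binom{|A|}{L}\le\frac{2(\E|A|)^L}{L!}\le2S^{-4}.
\]
The cells are independent, so the two index sequences are within $O(S^{-3})$ in total variation.

Now condition the true process on all weights and all displayed indices. Suppose that no cell overflows, and that no non-heavy index is repeated within a cell. The latter fails with probability at most $5S\cdot L^2/N=O(S^{-3})$. Fix a cell $(\ell,j)$ and $i\in[k]$. The bias $q_i$ is used only in rounds assigned to $(\ell,j-1)$, $(\ell,j)$ or $(\ell,j+1)$, so it generates at most $3L$ fresh bits. The probability of any pattern of these bits is a polynomial in $q_i$ of degree at most $3L$. By \eqref{eqn:J}, the fresh bits and the stored bits $(u_{e,i})_{e\in A}$ jointly have the law of conditionally i.i.d.\ Bernoulli$(q)$ variables with $q\sim F$. These collections are independent over cells and over $i$. Moreover, every index that is repeated within a cell is heavy, and so reuses its stored bits. The displayed bits therefore have exactly the conditional law prescribed by the simulator. This proves the claim.

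\medskip\noindent\emph{Step 4: the learner.}
Let the list be random again, and consider the simulated stream and an independent uniform round $t\in[T]$. By Steps 2 and 3, the tracker errs in round $t$ with probability at most $\eps+O(S^{-3})$.

Call a round \emph{new} if it displays an index in $[N]$ that has not appeared before. In a simulated cell that does not overflow, at least $N-L$ indices have probability $1/(2N)$, and at most $T$ of them have appeared before. So round $t$ is new with probability at least
\[
\rho\,(1-S^{-4})\,\frac{N-L-T}{2N}\ge\frac\rho3 .
\]

The learner draws a simulated transcript and a round $t$, conditioned on $t$ being new. Rejection sampling achieves this in $S^2$ trials, except with probability $e^{-S/3}$. It assigns its training examples to the fewer than $T$ distinct indices appearing before round $t$, and runs the tracker on these rounds. Its output maps $x$ to the tracker's prediction on $x$, extended by the bank bits of round $t$. The transcript is independent of the list, so the example in a new round is a draw from $D$ independent of the past. The expected error of the output is therefore the probability that the tracker errs in round $t$ given that $t$ is new, up to the failure probability of the sampling. This is at most $3\eps/\rho+C/S$.
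\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Assume (i). It is enough to prove (ii) for $c\le1$. Take
\[
g=n,\qquad 1/p=\lfloor n^{c/4}\rfloor,\qquad d=\lceil n^{1+c/3}\rceil,\qquad \Delta=d^{-1-c/10},\qquad T=\lceil1/\Delta\rceil .
\]
Since $(1+c/3)(1+c/10)<1+c/2$, Theorem~\ref{thm:main} applies for large $n$. We have $T\le n^{1+c}$ and $p^4\ge n^{-c}$, so a tracker with mistake rate $\eps/4$ gives the required learner.

Assume (ii). Let $m=\lfloor d^{1+c/4}\rfloor$ and $\Delta=d^{-1-c}$, and take an efficient $(\eps/3,d^{-c/4},m)$-learner. At time $t>2m$, sample $m$ times with replacement from the last $2m$ examples, run the learner, and predict with its output $\hat h$. A perfect classifier for $P_t$ errs on an expected fraction at most $2m\Delta\le2d^{-3c/4}$ of the window. By Markov's inequality this fraction is at most $d^{-c/4}$ with probability $1-o(1)$. So $\hat h$ errs on an expected fraction at most $\eps/3+o(1)$ of the window. At least half of the window was not sampled. Given the sampled positions, each unsampled example is independent of $\hat h$, and its law is within $2m\Delta$ of $P_t$. Hence the expected error of $\hat h$ under $P_t$ is at most $2\eps/3+o(1)$. The first $2m$ rounds are a vanishing fraction of $\lceil d^{1+c}\rceil$, and (i) follows.
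\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For (a), suppose such a tracker exists. Given $n$, set
\[
1/p=\lceil\exp(\log^{1-c/2}n)\rceil,\quad d=\lceil np^{-4/3}\rceil,\quad
\rho_0=\min\big\{1,\sqrt{n\Delta p^{-5/3}}\big\},\quad g=\lceil n/\rho_0\rceil .
\]
Then $\rho_0/2\le\rho\le\rho_0$, and $S$ is polynomial in $n$. Since $1/p$ outgrows every power of $\log n$, Theorem~\ref{thm:main} applies for large $n$. Also $np^{-5/3}\ge d\exp(2\log^{1-c}d)$ for large $n$, so $\eps\le\rho_0/30\le\rho/15$. We obtain an efficient learner with error $1/5+o(1)$ at noise rate $p^4\ge\exp(-\log^{1-c/4}n)$. This contradicts (L).

For (b), choose $\theta<1/10$ with $c<\theta/(1+\theta)$. Set $g=n$, $1/p=\lfloor n^\theta\rfloor$ and $d=\lceil n^{1+\theta}\log^2n\rceil$. Since $(1+\theta)(1+c)<1+2\theta$, Theorem~\ref{thm:main} turns the tracker into an efficient $(1/4,n^{-4\theta},T)$-learner with $T\le n^{1+2\theta-\Omega(1)}$. We use it to refute (V) with $\zeta=4\theta$ and $\tau=1+2\theta$, for which $\zeta+\tau/2=1/2+5\theta<1$.

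Replace each input vector $x$ by the example $(x+y\mathbf e_1/10,\,y)$, where $y$ is an independent uniform sign and $\mathbf e_1$ is the first basis vector. In the Gaussian case, every classifier has error greater than $0.45$. In the planted case, $w\cdot(x+y\mathbf e_1/10)=\xi+yw_1/10$, so some halfspace has error at most $n^{-4\theta}$. Since $|w_1|\ge1/n$ with probability $1-o(1)$, this survives rounding the coordinates to precision $n^{-3}$. By Markov's inequality, a run of the learner then has error at most $1/3$ with probability at least $1/4$. Make $\lceil\log n\rceil$ independent runs and test each output on $n$ further examples. Accepting when some test error is below $0.4$ distinguishes the two cases with error probability $o(1)$, using fewer than $n^\tau$ vectors.
\end{proof}

\section{Parities}\label{sec:parity}

In this section we show that the whole factor $\sqrt d$ in the bound of Helmbold and Long can be necessary. A parity is a classifier $x\mapsto w\cdot x$ on $\Ft^d$. The class has VC dimension $d$, and Gaussian elimination finds a consistent member. So there is an efficient tracker with mistake rate $O(d\sqrt\Delta\log^{3/2}(1/\Delta))$ for $T\ge1/\Delta$. This is essentially the result of \cite{HL94}, and Appendix~\ref{app:upper} gives a short proof in our model.

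Let $\mathrm{LPN}(\eta)$ be the following assumption. For a hidden uniform $w\in\Ft^n$, no polynomial-time algorithm distinguishes, with inverse polynomial advantage, i.i.d.\ examples $(x,w\cdot x+\xi)$ from uniformly random ones. Here $x$ is uniform and $\xi$ is an independent Bernoulli$(\eta(n))$ bit. This assumption is used in cryptography with $\eta$ of order $n^{-1/2}$ \cite{Ale03}, and down to $\eta=\log^2n/n$ \cite{BLVW19}.

\begin{theorem}\label{thm:parity}
Assume $\mathrm{LPN}(\eta)$, where $1/n\le\eta<1/2$, and let $d=\lceil n\log^2n\rceil$. For any $\Delta$ and $T$, there is no efficient $(\eps,\Delta,T)$-tracker for parities on $\Ft^d$ with
\[
\eps\le\frac1{10}\min\left\{1,\ \frac{\sqrt{d\Delta/\eta}}{\log^2d}\right\}.
\]
In particular, under $\mathrm{LPN}(\log^2n/n)$ there is none with $\eps\le\frac1{10}\min\{1,\,d\sqrt\Delta/\log^4d\}$.
\end{theorem}

\begin{proof}
Let $\rho_0$ be the displayed minimum. Use the schedule of Section~\ref{sec:main} with $g=\lceil n/\rho_0\rceil$, so that $\eps\le\rho/5$ and $L=O(\log n)$. Let $k=4L$. An instance consists of $x\in\Ft^n$ and one block of $k$ bits for each group, which makes at most $d$ bits for large $n$. The idle example is the zero vector with label $0$.

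Fix $w\in\Ft^n$. Each cell is independently \emph{active} with probability $1-(1-\eta)^{2L}\le2L\eta$, and quiet otherwise. Let $v_{\ell,j}$ be uniform in $\Ft^k$ if $(\ell,j)$ is active, and zero if it is quiet. A draw from $\mu_{\ell,j}$ has uniform $x$. Block $\ell$ holds a vector $u$, uniform subject to
\[
u\cdot v_{\ell,j-1}=u\cdot v_{\ell,j+1}=0,
\]
and the other blocks are zero. The label is $w\cdot x+\xi$, where $\xi=u\cdot v_{\ell,j}$. The parity with coefficients $w$ on $x$ and $v_{\ell,j}+v_{\ell,j+1}$ on block $\ell$ is perfect for both $\mu_j$ and $\mu_{j+1}$. By Lemma~\ref{lem:schedule} with $\gamma=2L\eta$, the drift is at most $48L\eta\rho^2/n\le\Delta$ for large $n$, with probability $1-O(S^{-3})$. So the tracker errs in a uniformly chosen round with probability at most $\rho/5+O(S^{-3})$.

Define an \emph{ideal} stream in which the vectors $u$ are i.i.d.\ uniform, and the bits $\xi$ are independent fair coins in active cells and zero in quiet ones. We compare it with the true stream. Condition on the set of active cells and on a schedule with loads $m_{\ell,j}\le L$, and let $m$ be the total load. Let $E$ be the event that the vectors $u$ from any three consecutive cells of one group are linearly independent. In the true stream, given the $v_{\ell,j}$, each $u$ is uniform on a subspace of dimension at least $k-2$. So $E$ fails with probability at most $5S\cdot2^{3L+2-k}=O(S^{-3})$.

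Fix values of all $u$ and $\xi$ that satisfy $E$, with $\xi=0$ in quiet cells. They impose $m_{\ell,j-1}+m_{\ell,j}+m_{\ell,j+1}$ independent linear constraints on each active $v_{\ell,j}$. When these hold, each $u$ takes its given value with probability at most $2^{r-k}$, where $r$ is the number of active neighbors of its cell. The true probability of the fixed values is therefore at most
\[
2^{-km}\prod_{(\ell,j)\text{ active}}2^{-(m_{\ell,j-1}+m_{\ell,j}+m_{\ell,j+1})}\,2^{m_{\ell,j-1}+m_{\ell,j+1}}
=2^{-km}\prod_{(\ell,j)\text{ active}}2^{-m_{\ell,j}},
\]
which is their ideal probability. Hence the two streams are within $O(S^{-3})$ in total variation.

It remains to generate the ideal stream from LPN examples. Give each cell $2L$ examples of its own, and regard it as active if one of them is mislabeled. For each round assigned to the cell, add up a uniformly random subset of these examples to obtain $x$ and its label, and attach a uniform $u$. The resulting bits $\xi$ are independent fair coins in active cells and zero in quiet ones. With probability $1-O(S^{-3})$, the indicator vectors of the subsets are linearly independent within every cell. Given such subsets, the vectors $x$ are i.i.d.\ uniform and independent of the noise. So this stream is within $O(S^{-3})$ of the ideal one, and the tracker errs in a uniformly chosen round with probability at most $\rho/5+O(S^{-3})$.

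If instead the input examples are uniformly random, the same linear independence makes the labels of assigned rounds fair coins, independent of everything else. The tracker then errs with probability at least $\rho/2-O(S^{-3})$. Since $\rho\ge1/S$, this contradicts $\mathrm{LPN}(\eta)$.
\end{proof}

\subsection{Fixed Marginal Distribution}

In the original model of \cite{HL94}, the law of $X_t$ is fixed and only the target moves. Their general bound is tight in that model too. Consider the class of \emph{switched parities} on $\Ft^d\times\reals$. Its members are indexed by $w,w'\in\Ft^d$ and a threshold $\tau$, and they map $(x,\theta)$ to $w\cdot x$ if $\theta>\tau$ and to $w'\cdot x$ otherwise. The class has VC dimension $\Theta(d)$. A consistent member is found by trying each threshold and solving two linear systems, so the upper bound $\tilde O(d\sqrt\Delta)$ applies.

\begin{theorem}\label{thm:fixed}
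Theorem~\ref{thm:parity} holds for switched parities, even if the law of $X_t$ does not depend on $t$ and is known to the tracker.
\end{theorem}

\begin{proof}
We modify the preceding construction by drawing $u$ uniformly from all of $\Ft^k$, and appending $\theta$, uniform on $[g]$. At time $t=jg+i$ with $0\le i<g$, a non-idle round in group $\ell$ is assigned to $(\ell,j+1)$ if $\theta\le i$, and to $(\ell,j)$ otherwise. This realizes the same schedule, and the law of the instance is now fixed. Let $h_j$ be the parity with coefficients $w$ on $x$ and $v_{\ell,j}$ on block $\ell$. The labels at time $t$ are given by the switch between $h_j$ and $h_{j+1}$ at threshold $i$.

In one step the target changes on a single value of $\theta$, and only in groups with $v_{\ell,j}\ne v_{\ell,j+1}$. So the drift bound in the proof of Lemma~\ref{lem:schedule} still holds. Condition on the schedule and all values of $\theta$. When the vectors $u$ within each cell are linearly independent, the bits $\xi$ in active cells are independent fair coins. The stream is thus within $O(S^{-3})$ of the ideal one, and the rest of the proof is unchanged.
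\end{proof}

\section{Discussion and Open Problems}

For parities, the largest drift that can be tolerated efficiently at a small constant mistake rate is $d^{-2}$ up to logarithmic factors, under $\mathrm{LPN}(\log^2n/n)$. For halfspaces we have not determined the exponent. Under (V), and with horizon $1/\Delta$, the threshold lies between $d^{-2-o(1)}$ and $d^{-12/11+o(1)}$. Theorem~\ref{thm:main} converts noise rate $\eta$ into drift with $d\Delta$ about $\eta^{1/4}$, while the reduction for parities achieves $d\Delta$ about $\eta$. It would be interesting to remove this loss.

Our construction for halfspaces moves the marginal distribution as well as the target, as the models of \cite{BL97,Long99,HY19} allow. It is open whether halfspaces can be tracked efficiently at the optimal rate under an arbitrary fixed marginal. Theorem~\ref{thm:fixed} shows that a positive answer would have to use more about halfspaces than the ability to find a consistent one. The same question is open for halfspaces with a large margin, where the rate would be measured in terms of the margin and not the dimension.

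\appendix

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

Let $f$ be a polynomial of degree at most $M$. Write $\|f\|_\infty$ and $\|f\|_\Gamma$ for the maximum of $|f|$ on $[0,1]$ and on $\Gamma$. Markov's inequality for polynomials states that $\|f'\|_\infty\le2M^2\|f\|_\infty=(R/2)\|f\|_\infty$. Every point of $[0,1]$ is within $1/R$ of $\Gamma$, so $\|f\|_\infty\le2\|f\|_\Gamma$. Applying the inequality twice gives $\|f''\|_\infty\le R^2\|f\|_\Gamma/2$. By the error bound for linear interpolation, the functional
\[
\Lambda(f)=f(a)-\big(1-\tfrac ab\big)f(0)-\tfrac ab f(b)
\]
satisfies $|\Lambda(f)|\le\frac12a(b-a)\|f''\|_\infty\le(\kappa/R)\|f\|_\Gamma$. By the Hahn--Banach theorem, there is a signed measure $\sigma$ on $\Gamma$ with $\|\sigma\|_1\le\kappa/R$ and $\Lambda(f)=\int f\,d\sigma$ for all such $f$. Taking $f=1$ gives $\sigma(\Gamma)=0$. Hence $U'=U+\frac{1-\kappa}{\kappa}\sigma$ is a probability measure, and
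\[
\int f\,d\nu_{a,b}-\int f\,d\nu'_{a,b}=(1-\kappa)\Big(\Lambda(f)-\int f\,d\sigma\Big)=0 .
\]
The simulator samples only from $\nu_{a,b}$ and $F$, so $U'$ never has to be computed.

\section{The Polynomial-Time Upper Bound}\label{app:upper}

Suppose $\H$ has VC dimension $d$, and that a consistent member can be found in polynomial time whenever one exists. We may assume $\Delta$ is small. Let $r=\lceil C\log(1/\Delta)\rceil$ and $m=\lfloor(10r\Delta)^{-1/2}\rfloor$. At time $t>rm$, split the last $rm$ examples into $r$ blocks. Fit a consistent classifier to each block, using an arbitrary classifier if there is none, and predict by majority vote.

Each block is within total variation $rm^2\Delta\le1/10$ of an i.i.d.\ sample from $P_t$. By the bound of \cite{BEHW89}, its classifier has error at most $\eps_0=O(d\log(m)/m)$ under $P_t$ with probability at least $4/5$. The blocks are independent, so for large $C$, at least $3r/4$ of the classifiers are this accurate, except with probability $\Delta$. The vote then errs only where at least $r/4$ of these err, which has probability at most $4\eps_0$. For $T\ge1/\Delta$, the first $rm$ rounds form a fraction at most $\sqrt{r\Delta}$ of all rounds. The mistake rate is therefore $O(d\sqrt\Delta\log^{3/2}(1/\Delta))$.

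\begin{thebibliography}{99}\small

\bibitem{Ale03} M. Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.

\bibitem{Bar92} P. L. Bartlett. Learning with a slowly changing distribution. \emph{COLT}, 1992.

\bibitem{BL97} R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. \emph{Information and Computation}, 1997.

\bibitem{BEHW89} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 1989.

\bibitem{BLVW19} Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan, and D. Wichs. Worst-case hardness for LPN and cryptographic hashing via code smoothing. \emph{EUROCRYPT}, 2019.

\bibitem{CL11} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 2011.

\bibitem{CMEV10} K. Crammer, Y. Mansour, E. Even-Dar, and J. Wortman Vaughan. Regret minimization with concept drift. \emph{COLT}, 2010.

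\bibitem{Dan16} A. Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.

\bibitem{DGR99} S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. \emph{SIAM Journal on Computing}, 1999.

\bibitem{DKMR22} I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. \emph{NeurIPS}, 2022.

\bibitem{FS99} Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. \emph{Machine Learning}, 1999.

\bibitem{HKY15} S. Hanneke, V. Kanade, and L. Yang. Learning with a drifting target concept. \emph{ALT}, 2015. arXiv:1505.05215.

\bibitem{HY19} S. Hanneke and L. Yang. Statistical learning under nonstationary mixing processes. \emph{AISTATS}, 2019. arXiv:1512.08064.

\bibitem{HL94} D. P. Helmbold and P. M. Long. Tracking drifting concepts by minimizing disagreements. \emph{Machine Learning}, 1994.

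\bibitem{KL93} M. Kearns and M. Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 1993.

\bibitem{Long99} P. M. Long. The complexity of learning according to two models of a drifting environment. \emph{Machine Learning}, 1999.

\bibitem{MCDD26} M. Ma, G. Cao, J. Diakonikolas, and I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. Preprint, 2026.

\bibitem{MW21} C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

\bibitem{MU23} A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. \emph{NeurIPS}, 2023. arXiv:2305.02252.

\bibitem{MM12} M. Mohri and A. Mu\~noz Medina. New analysis and algorithm for learning with drifting distributions. \emph{ALT}, 2012. arXiv:1205.4343.

\bibitem{Tie23} S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.

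\bibitem{VV11} G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}, 2011.

\bibitem{WY16} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 2016.

\end{thebibliography}

\end{document}
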